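\documentclass[11pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{as}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title[Smoothness of the value function]{A short proof of smoothness for a drift control problem with unbounded discount rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an infinite horizon control problem with additive Wiener noise, a compact control set and a discount rate which may be unbounded and may change sign. Zawisza showed that, for Lipschitz coefficients and under an integrability condition on the discounted reward, the value function is a $\mathcal{C}^2$ solution of the HJB equation. We give a short, self-contained proof under the same assumptions. It reads the equation off the dynamic programming principle and needs no existence theorem for partial differential equations. At the end we show that, under these assumptions, an admissible control which attains the maximum in the equation is optimal.
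\end{abstract}

\maketitle

\section{Introduction}

We study the maximization of a discounted reward over an infinite horizon. The state is a Wiener process with a controlled drift, the control set is compact, and the discount rate is a possibly unbounded function of the state and the control. Zawisza \cite[Theorem 4.1]{Z} proved that the value function $v$ is a classical solution of the HJB equation, provided that the coefficients are Lipschitz and the discounted reward satisfies an integrability condition (Assumptions \ref{as1} and \ref{as2} below). His proof truncates the coefficients, solves the truncated parabolic equations by a theorem of Friedman \cite{Fr}, and identifies the solutions by a verification argument which involves an SDE with measurable drift. It then passes to the limit twice, in the truncation and in the horizon, by means of interior parabolic estimates and compactness. We obtain the same theorem without any of these steps, by working with $v$ itself. Up to a short stopping time $\tau$, a controlled path differs from the uncontrolled one by $O(\tau)$. Since $v$ is locally Lipschitz, dynamic programming then shows that $\Delta v$ is locally bounded, so that $v$ is of class $\mathcal{C}^1$. Now the chain rule can be applied to the same difference, and it gives the HJB equation. Both the dynamic programming principle and the required regularity for the Poisson equation are proved below. From stochastic analysis the proof uses only the strong Markov property and Dynkin's formula for the Wiener process. Finally we discuss the optimality of a maximizer in the equation, which was left undecided in \cite{Z}.

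The approximation by finite horizon problems used in \cite{Z} follows Fleming and McEneaney \cite{FM}. For related existence results see Zawisza \cite{Z2} (Cauchy problems), Strulovici and Szydlowski \cite{SS} (dimension one) and Bertucci, Lasry and Lions \cite{BLL} (reflected diffusions with a sign-changing discount rate). Our ingredients have well-known sources. The idea of drawing distributional information on the value function from dynamic programming is found in Krylov \cite{K} and Lions \cite{L}. The bootstrap from a bounded Laplacian to $\mathcal{C}^2$ is standard for Lipschitz viscosity solutions, where it rests on the equivalence of viscosity and distribution solutions due to Ishii \cite{I}. Here one pathwise estimate replaces the viscosity theory, through the difference quotients of Dynkin's characteristic operator \cite{D}. The concatenation argument of Section 3 is that of Fleming and Souganidis \cite{FS} and Claisse, Talay and Tan \cite{CTT}. It is short in our case because no stochastic integral appears in the state equation. The Lipschitz estimate of Section 2 is a variant of \cite[Lemma 3.2 and Proposition 3.3]{Z}.

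\section{Model}

Let $W$ be an $N$-dimensional Wiener process and let $D\subset\R^k$ be a nonempty compact set. By $\D$ we denote the set of $D$-valued processes which are progressively measurable for the augmented filtration of $W$. For $y\in\R^N$ and $\delta\in\D$, the state and the discount factor are given by
\begin{equation}\label{state}
Y_t=y+\int_0^t i(Y_s,\delta_s)\,ds+W_t,\qquad \beta_t=\exp\int_0^t h(Y_s,\delta_s)\,ds .
\end{equation}
The reward and the value function are
\[
J(y,\delta)=\E\int_0^{\infty}\beta_t f(Y_t,\delta_t)\,dt,\qquad v(y)=\sup_{\delta\in\D}J(y,\delta).
\]
We write $B(0,n)$ for the closed ball of radius $n$, and a product of two vectors is the scalar product. The following are the assumptions of \cite[Theorem 4.1]{Z}.

\begin{as}\label{as1}
The functions $f,h\colon\R^N\times D\to\R$ and $i\colon\R^N\times D\to\R^N$ are continuous. There are constants $L_1>0$ and $L_2\neq0$ such that, for $\zeta=f,h,i$, all $y,\bar y\in\R^N$ and all $a\in D$,
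\[
|\zeta(y,a)-\zeta(\bar y,a)|\le L_1|y-\bar y|,\qquad (y-\bar y)\,[i(y,a)-i(\bar y,a)]\le L_2|y-\bar y|^2 .
\]
\end{as}

\begin{as}\label{as2}
For every $n\in\mathbb{N}$ there is a continuous function $\kappa(\cdot,n)$ on $(0,\infty)$ such that
\[
\E\,\beta_t\max\{|f(Y_t,\delta_t)|,1\}\le\kappa(t,n),\qquad t>0,\ y\in B(0,n),\ \delta\in\D,
\]
and
\[
K_n:=\int_0^\infty(1+e^{L_2t})\,\kappa(t,n)\,dt<\infty .
\]
\end{as}

Both assumptions are in force throughout the paper. Since $D$ is compact, $|f|$, $|h|$ and $|i|$ are bounded by $L(1+|y|)$ for some $L$, and Gronwall's lemma gives
\begin{equation}\label{growth}
|Y_t-y|\le\Bigl(\max_{s\le t}|W_s|+Lt(1+|y|)\Bigr)e^{Lt}.
\end{equation}

As usual, we may work on the canonical space. Let $\Omega$ be the space of continuous paths in $\R^N$ starting from $0$, with the Wiener measure $P$. Call a Borel map $\hat\delta\colon[0,\infty)\times\Omega\to D$ \emph{nonanticipative} if $\hat\delta_t(\omega)$ depends only on $\omega|_{[0,t]}$. For such a map, $\hat\delta(W)$ belongs to $\D$. Conversely, every $\delta\in\D$ equals some $\hat\delta(W)$ outside a $dt\times dP$-null set, and this modification does not change $J$. Indeed, for dyadic $q\geq 0$ we have $\int_0^q\delta_s\,ds=F_q(W)$ a.s., where $F_q$ is a Borel function of the path on $[0,q]$. With $t_m=2^{-m}\lfloor 2^mt\rfloor$, put $\hat\delta_t=\lim_m2^m(F_{t_m}-F_{t_m-2^{-m}})$ if $t>0$ and the limit exists in $D$, and let $\hat\delta_t$ be a fixed point of $D$ otherwise. Lebesgue's differentiation theorem gives the claim.

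From now on $W_t(\omega)=\omega_t$ and $\D$ is the set of nonanticipative maps. Then \eqref{state} is an ordinary integral equation for each $\omega$. By Picard iteration it has a unique solution, which is Borel in $(y,t,\omega)$ and nonanticipative.

\begin{prop}\label{lip}
Let $c=L_1(1+1/|L_2|)$. For all $\delta\in\D$ and $y,\bar y\in B(0,n)$ we have
\[
|J(y,\delta)|\le K_n,\qquad |J(y,\delta)-J(\bar y,\delta)|\le cK_n|y-\bar y| .
\]
Consequently, the same bounds hold for $v$.
\end{prop}

\begin{proof}
The first bound is immediate from Assumption \ref{as2}. For $\theta\in[0,1]$, let $Y^\theta,\beta^\theta$ correspond to the control $\delta$ and the starting point $y+\theta(\bar y-y)\in B(0,n)$, and put $f^\theta_t=f(Y^\theta_t,\delta_t)$. The noise cancels in the difference $X=Y^\theta-Y^{\theta'}$, so $\frac{d}{dt}|X_t|^2\le2L_2|X_t|^2$ for almost all $t$. Hence $\theta\mapsto Y_t^\theta$ is Lipschitz with constant $e^{L_2t}|y-\bar y|$. It follows that $f_t^\theta$ and $\log\beta_t^\theta$ are Lipschitz in $\theta$ with constants
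\[
L_1e^{L_2t}|y-\bar y|\qquad\text{and}\qquad L_1|y-\bar y|\int_0^te^{L_2s}\,ds\le\frac{L_1}{|L_2|}(1+e^{L_2t})|y-\bar y|,
\]
respectively. The product rule in $\theta$ now gives
\[
|\beta^1_tf^1_t-\beta^0_tf^0_t|\le c\,(1+e^{L_2t})\,|y-\bar y|\int_0^1\beta_t^\theta\max\{|f_t^\theta|,1\}\,d\theta .
\]
It remains to take expectations, use Assumption \ref{as2} and integrate in $t$.
\end{proof}

\section{Short horizon problem}

For $r>0$ we stop the system at the time
\[
\tau=\tau_r=\min\bigl\{r,\ \inf\{t\geq 0:|W_t|\ge r\}\bigr\}>0,
\]
which depends neither on the control nor on the starting point. By \eqref{growth}, the processes $Y$ and $\beta$ are bounded on $[0,\tau]$ by deterministic constants. We will need the following form of the dynamic programming principle.

\begin{prop}\label{dpp}
For all $y\in\R^N$ and $r>0$ we have
\[
v(y)=\sup_{\delta\in\D}V_r(y,\delta),\qquad\text{where}\quad V_r(y,\delta)=\E\Bigl(\int_0^\tau\beta_tf(Y_t,\delta_t)\,dt+\beta_\tau v(Y_\tau)\Bigr).
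\]
\end{prop}

\begin{proof}
Fix $\delta\in\D$. For $\omega,\omega'\in\Omega$ define
\[
(\omega\otimes\omega')_t=\omega_{t\wedge\tau(\omega)}+\omega'_{(t-\tau(\omega))^+},\qquad \delta^\omega_t(\omega')=\delta_{\tau(\omega)+t}(\omega\otimes\omega').
\]
Then $\delta^\omega\in\D$ for every $\omega$, and $\tau(\omega\otimes\omega')=\tau(\omega)$. Up to time $\tau(\omega)$, the processes $\delta,Y,\beta$ take the same values at $\omega\otimes\omega'$ as at $\omega$. After that time, by uniqueness in \eqref{state}, $Y_{\tau+\cdot}$ and $\beta_{\tau+\cdot}/\beta_\tau$ are the state and the discount factor for the starting point $Y_\tau(\omega)$, the control $\delta^\omega$ and the noise $\omega'$. By the strong Markov property of $W$, the law of $\omega\otimes\omega'$ under $P\times P$ is $P$. The reward is absolutely integrable by Assumption \ref{as2}, so integrating first in $\omega'$ we get
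\begin{equation}\label{fubini}
J(y,\delta)=\E\Bigl(\int_0^\tau\beta_tf(Y_t,\delta_t)\,dt+\beta_\tau J(Y_\tau,\delta^\omega)\Bigr)\le V_r(y,\delta).
\end{equation}

For the opposite inequality, fix $\varepsilon>0$ and a ball containing all values of $Y_\tau$. Split the ball into finitely many Borel sets $U_j$ of small diameter, and take a control $\delta^j$ which is $\varepsilon/3$-optimal at one point of $U_j$. By Proposition \ref{lip}, if the diameters are small enough, then $J(\cdot,\delta^j)\ge v-\varepsilon$ on $U_j$. Define $\tilde\delta\in\D$ by
\[
\tilde\delta_t=\begin{cases}\delta_t&\text{if } t<\tau,\\ \delta^j_{t-\tau}(W_{\tau+\cdot}-W_\tau)&\text{if } t\ge\tau\text{ and }Y_\tau\in U_j.\end{cases}
\]
This control produces the same $Y$ and $\beta$ on $[0,\tau]$ as $\delta$, and $\tilde\delta^\omega=\delta^j$ when $Y_\tau(\omega)\in U_j$. The equality in \eqref{fubini}, applied to $\tilde\delta$, therefore gives
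\begin{equation}\label{paste}
V_r(y,\delta)-\varepsilon\,\E\beta_\tau\le J(y,\tilde\delta)\le v(y).
\end{equation}
Letting $\varepsilon\to0$ we obtain $J(y,\delta)\le V_r(y,\delta)\le v(y)$, and we take the supremum over $\delta$.
\end{proof}

\section{Infinite horizon problem}

The only fact about differential equations which we use is the following classical lemma (compare \cite[Chapter 4]{GT}). In it, and in the rest of the paper, ``H\"older'' means H\"older continuous with exponent $1/2$.

\begin{lem}\label{poisson}
Let $u\colon\R^N\to\R$ be locally Lipschitz, and let $\Delta u=g$ in the sense of distributions.
\begin{enumerate}
\item[(a)] If $g$ is a locally bounded function, then $u\in\mathcal{C}^1$ and $\nabla u$ is locally H\"older.
\item[(b)] If $g$ is locally H\"older, then $u\in\mathcal{C}^2$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\chi\in\mathcal{C}_c^\infty$, the function $\Delta(\chi u)=\chi g+2\nabla\chi\nabla u+u\Delta\chi$ is bounded in case (a). Once (a) is known, it is H\"older in case (b). So we may assume that $u$ and $g$ have compact support. Let $p_t$ be the density of $W_t$. Then $\partial_t(p_t*u)=\frac12p_t*g$, whence
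\[
u=p_1*u-\frac12\int_0^1g_t\,dt,\qquad g_t:=p_t*g .
\]
The first term is smooth. By scaling, $\int|\nabla^jp_t(z)|\,|z|^\alpha dz=C_{j,\alpha}t^{(\alpha-j)/2}$ for $\alpha\ge0$. In case (a) this gives $|\nabla g_t|\le Ct^{-1/2}$ and $|\nabla^2g_t|\le Ct^{-1}$, and so
\[
|\nabla g_t(y)-\nabla g_t(\bar y)|\le C\min\{t^{-1/2},t^{-1}|y-\bar y|\}\le Ct^{-3/4}|y-\bar y|^{1/2}.
\]
In case (b), since $\int\nabla^2p_t=0$, it gives
\[
|\nabla^2g_t(y)|=\Bigl|\int\nabla^2p_t(z)\,[g(y-z)-g(y)]\,dz\Bigr|\le Ct^{-3/4}.
\]
As $t^{-1/2}$ and $t^{-3/4}$ are integrable on $(0,1)$, both claims follow by differentiation under the integral sign.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Under Assumptions \ref{as1} and \ref{as2}, the value function $v$ belongs to $\mathcal{C}^2(\R^N)$ and satisfies
\begin{equation}\label{hjb}
\frac12\Delta v+\max_{a\in D}\bigl(i(y,a)\nabla v+h(y,a)v+f(y,a)\bigr)=0,\qquad y\in\R^N .
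\end{equation}
\end{thm}

\begin{proof}
For $0<r\le1$ and a continuous function $\varphi$ put
\[
\A_r\varphi(y)=\frac{\E\varphi(y+W_\tau)-\varphi(y)}{\E\tau}.
\]
If $\varphi\in\mathcal{C}_c^\infty$, then by Dynkin's formula the numerator equals $\E\int_0^\tau\frac12\Delta\varphi(y+W_t)\,dt$. Since $|W_t|\le r$ for $t\le\tau$, we see that $\A_r\varphi\to\frac12\Delta\varphi$ uniformly as $r\to0$, with supports in a fixed ball. The law of $W_\tau$ is symmetric, so
\begin{equation}\label{weak}
\int\varphi\,\A_rv\,dy=\int v\,\A_r\varphi\,dy\longrightarrow\frac12\int v\,\Delta\varphi\,dy,\qquad r\to0 .
\end{equation}
On the other hand, subtracting $\E v(y+W_\tau)$ from both sides in Proposition \ref{dpp}, we get
\begin{equation}\label{key}
-\A_rv(y)=\sup_{\delta\in\D}\frac{\E R}{\E\tau},\qquad R:=\int_0^\tau\beta_tf(Y_t,\delta_t)\,dt+\beta_\tau v(Y_\tau)-v(y+W_\tau).
\end{equation}
We estimate $R$ twice. Let $y\in B(0,n)$, and let $C$ denote constants which may depend on $n$ but not on $y,r,\delta,\omega$. By \eqref{growth} the state stays in a fixed ball up to time $\tau$, and $f,h,i$ are bounded there. Thus
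\begin{equation}\label{small}
|Y_t-y|\le Cr,\qquad|Y_t-y-W_t|\le Ct,\qquad|\beta_t-1|\le Ct,\qquad 0\le t\le\tau .
\end{equation}

First, write
\[
R=\int_0^\tau\beta_tf(Y_t,\delta_t)\,dt+(\beta_\tau-1)v(Y_\tau)+\bigl[v(Y_\tau)-v(y+W_\tau)\bigr].
\]
By \eqref{small} and Proposition \ref{lip}, each of the three terms is at most $C\tau$ in absolute value. Hence $|\A_rv|\le C$ on $B(0,n)$, and \eqref{weak} gives $|\int v\Delta\varphi|\le C\int|\varphi|$ for test functions supported in $B(0,n)$. This means that $\Delta v$ is a locally bounded function. By Lemma \ref{poisson}(a), $v\in\mathcal{C}^1$ and $\nabla v$ is locally H\"older. We may therefore define
\[
G(y,a)=i(y,a)\nabla v(y)+h(y,a)v(y)+f(y,a),\qquad H(y)=\max_{a\in D}G(y,a).
\]
The functions $G(\cdot,a)$ are locally H\"older uniformly in $a$, so $H$ is locally H\"older as well.

Second, fix $\omega$ and join $y+W_\tau$ to $Y_\tau$ by the Lipschitz curve
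\[
Z_t=y+W_\tau+\int_0^ti(Y_s,\delta_s)\,ds,\qquad0\le t\le\tau .
\]
The ordinary chain rule, applied to $t\mapsto\beta_tv(Z_t)$, yields
\[
R=\int_0^\tau\beta_t\bigl[i(Y_t,\delta_t)\nabla v(Z_t)+h(Y_t,\delta_t)v(Z_t)+f(Y_t,\delta_t)\bigr]dt .
\]
Here $Y_t$ and $Z_t$ are within $Cr$ of $y$, and $\beta_t$ is within $Cr$ of $1$. Consequently
\[
\Bigl|R-\int_0^\tau G(y,\delta_t)\,dt\Bigr|\le C\sqrt r\,\tau .
\]
The supremum of $\E\int_0^\tau G(y,\delta_t)\,dt$ over $\delta\in\D$ equals $H(y)\,\E\tau$, and a constant control attains it. So \eqref{key} gives $|\A_rv+H|\le C\sqrt r$ on $B(0,n)$. By \eqref{weak}, $\frac12\Delta v=-H$ in the sense of distributions. Lemma \ref{poisson}(b) shows that $v\in\mathcal{C}^2$, and then \eqref{hjb} holds at every point.
\end{proof}

This completes the proof of \cite[Theorem 4.1]{Z}. The control $\tilde\delta$ built in Section 3 also gives a verification result with no additional growth or transversality condition.

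\begin{prop}\label{verif}
Let Assumptions \ref{as1} and \ref{as2} hold. If $y\in\R^N$ and $\delta\in\D$ are such that $G(Y_t,\delta_t)=H(Y_t)$ for $dt\times dP$-almost all $(t,\omega)$, then $J(y,\delta)=v(y)$.
\end{prop}

\begin{proof}
It\^o's formula for $\beta_tv(Y_t)$ on $[0,\tau_r]$ and \eqref{hjb} give $V_r(y,\delta)=v(y)$ for every $r>0$. By \eqref{paste} there is a control $\tilde\delta$, equal to $\delta$ before $\tau_r$, with $J(y,\tilde\delta)\ge v(y)-1/r$. The two controls collect the same reward up to $\tau_r$, so
\[
J(y,\delta)\ge v(y)-\frac1r-2\rho(r),\qquad\rho(r):=\sup_{\delta'\in\D}\E\int_{\tau_r}^\infty\beta'_t\,|f(Y'_t,\delta'_t)|\,dt,
\]
where $Y',\beta'$ correspond to $y$ and $\delta'$. Fix $T>0$ and $n\ge|y|$. By \eqref{growth} and the linear growth of $f$ and $h$, the integral $\int_0^T\beta'_t|f(Y'_t,\delta'_t)|\,dt$ is bounded, for all $\delta'$, by one integrable variable $\xi=M\exp(M\max_{t\le T}|W_t|)$, where $M$ depends on $T$ and $n$. Hence
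\[
\rho(r)\le\E\bigl(\xi\,\mathbf{1}_{\{\tau_r<T\}}\bigr)+\int_T^\infty\kappa(t,n)\,dt .
\]
Letting $r\to\infty$ and then $T\to\infty$, we get $\rho(r)\to0$.
\end{proof}

In particular, if $\delta^*\colon\R^N\to D$ is a Borel maximizer in \eqref{hjb} and $Y$ is a strong solution of $dY_t=i(Y_t,\delta^*(Y_t))\,dt+dW_t$ with $Y_0=y$, then the control $\delta^*(Y_t)$ is optimal at $y$.

\end{document}
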